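# Asynchronous Gossip Optimization: Exact Smoothness and Tail Conditions for Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the gossip algorithm of Ram, Nedić and Veeravalli for minimizing a sum of functions over a connected network, in which the stepsize of each agent is the reciprocal of its own update count. The gradient errors have conditional mean zero and tails dominated by an integrable variable $\xi$. They may also contain a component whose conditional $L^q$ norm, $q>1$, grows linearly with the iterates. We first treat nonconvex functions whose sum is bounded below and whose gradients have a concave modulus of continuity $\omega$. With probability 1 the agents reach consensus, the objective values converge and the gradients tend to zero, provided that**

$$\int_0^1\frac{\omega(r)^2}{r}\,dr+\int_1^\infty\frac{\big(\mathsf E[\xi\mathbb 1_{\{\xi>u\}}]\big)^2}{u}\,du<\infty .$$

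**Neither the gradients nor the iterates are assumed bounded. The condition is exact: if it fails, then on every connected network there is a problem in the class for which, with probability arbitrarily close to 1, the values do not converge and the gradients do not tend to zero. We then treat convex functions with linearly growing subgradients whose sum has a minimizer. For this class, $\mathsf E[\xi\log\xi]<\infty$ is the exact condition for almost sure convergence to an optimal point.**

## I. Introduction

In many networks, each agent has noisy access to one term of a common objective, and there is neither a coordinator nor a shared clock. For this setting, Ram, Nedić and Veeravalli [19] combined the randomized gossip scheme of [6] with stochastic gradient steps whose sizes are set by local counters. They assumed uniformly bounded gradients and errors with bounded second moments. For nonconvex functions with Lipschitz gradients and a sum bounded below, their Theorem 1 gives consensus, convergence of the objective values, and a vanishing lower limit of the gradients. For convex functions whose sum has a minimizer, their Theorem 2 gives convergence to an optimal point.

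In this paper, we determine how much smoothness and how much integrability this algorithm needs. We leave the algorithm unchanged. We describe a class of problems by a modulus of continuity for the gradients and a tail bound for the errors, and we characterize the classes on which almost sure convergence is guaranteed.

Local counters were subsequently used for constrained convex problems in [12], [16]. Distributed methods with a common stepsize have been analyzed for smooth nonconvex problems on compact sets [4] and for convex problems with linearly growing subgradients [7]. Rates for clipped decentralized methods under a moment of order $q>1$ are given in [2]. For nonsmooth nonconvex functions, the results of [20] (decentralized) and [11] (centralized) need bounded iterates and geometric hypotheses on the objective, and are not comparable with ours.

The closest results on smoothness and tails concern a single agent. Bertsekas and Tsitsiklis [3] prove that the gradients vanish without assuming bounded iterates, for Lipschitz gradients and errors with second moments. Hölder gradients are treated in [13]. Dereich and Kassing [8] allow locally Hölder gradients together with moments of any order $q>1$, on the event that the iterates are bounded. The interplay of such moments with the stepsize is studied in [17]. Karandikar, Rao and Vidyasagar [10] need only a first moment for i.i.d. errors, but they assume a contraction property that forces a unique solution. All of these works allow more general stepsizes than we do.

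Our contribution has three parts. First, we prove that *the whole gradient sequence tends to zero*, with no boundedness assumption, under two square-integrability conditions. These permit gradients that are not Hölder continuous and errors with no moment of order greater than 1. To our knowledge, this is new even for centralized stochastic gradient descent with stepsize $1/k$. Second, we show that *both conditions are necessary on every connected network*. Third, for convex functions with linearly growing subgradients, we find the *exact tail condition for convergence of the iterates*, which is strictly stronger than the tail condition for stationarity.

Several of our tools are borrowed. The contraction estimate for gossip is from [6], and the fact that local counters offset unequal update rates is used in [5], [19]. Grouping iterations into time windows goes back to the ODE method [14], and normalizing the errors by a running maximum of the iterates appears in [10]. The role of $\mathsf E[\xi\log\xi]$ in harmonic random series is classical [15]. Counterexamples in which gradient iterates escape to infinity, by a different mechanism, appear in [18].

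Section II states the problem and the assumptions. Section III develops estimates for the stepsizes, the disagreement and the errors. Section IV contains the three theorems, and Section V discusses their scope.

## II. Problem, algorithm and assumptions

The agents are the vertices of a fixed connected undirected graph on $V=\{1,\dots,m\}$, with $m\ge2$. Agent $i$ holds a function $f_i:\mathbb R^d\to\mathbb R$, and the problem is

$$\text{minimize}\quad f(x):=\sum_{i=1}^m f_i(x)\quad\text{over }x\in\mathbb R^d. \tag{1}$$

### A. The Gossip Algorithm

The agents have independent Poisson clocks of rate 1. At the $k$-th tick in the network, the agent $I_k$ whose clock ticked contacts a uniformly chosen neighbor $J_k$. Thus the pairs $(I_k,J_k)$ are i.i.d. Let $\Gamma_k(i)$ be the number of indices $l\le k$ with $i\in\{I_l,J_l\}$. Starting from deterministic points $x_{i,0}$, the agents compute

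$$v_k=\frac{x_{I_k,k-1}+x_{J_k,k-1}}2,\qquad x_{i,k}=\begin{cases}v_k-\dfrac{\nabla f_i(v_k)+\epsilon_{i,k}}{\Gamma_k(i)}&\text{if }i\in\{I_k,J_k\},\\[2mm] x_{i,k-1}&\text{otherwise.}\end{cases}\tag{2}$$

Here $\epsilon_{i,k}$ is the error, which we set to zero for idle agents. For convex $f_i$, the symbol $\nabla f_i$ denotes a measurable selection of subgradients. If $m=2$, $f_1=f_2$ and $\epsilon_{1,k}=\epsilon_{2,k}$, then (2) is stochastic gradient descent with stepsize $1/k$.

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $\|\cdot\|$ for that on $\mathbb R^{md}$. We put $x_k=(x_{1,k},\dots,x_{m,k})$ and $y_k=\frac1m\sum_i x_{i,k}$.

### B. Assumptions

Let $\{\mathcal F_k\}$ be a filtration to which the pairs and the errors are adapted, with $(I_k,J_k)$ independent of $\mathcal F_{k-1}$. Let $\mathcal G_k=\sigma(\mathcal F_{k-1},I_k,J_k)$. Fix a random variable $\xi\ge1$ with $\mathsf E\xi<\infty$, and define

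$$\beta(u)=\mathsf E[\xi\mathbb 1_{\{\xi>u\}}].$$

*Assumption 1:* We have $\epsilon_{i,k}=\epsilon'_{i,k}+\epsilon''_{i,k}$, where both terms are $\mathcal F_k$-measurable and have mean zero given $\mathcal G_k$. Moreover, with probability 1:

(a) $\mathsf P(|\epsilon'_{i,k}|>u\mid\mathcal G_k)\le\mathsf P(\xi>u)$ for all $u\ge0$.

(b) $\mathsf E[|\epsilon''_{i,k}|^q\mid\mathcal G_k]\le\nu^q(1+\|x_{k-1}\|)^q$ for some constants $q\in(1,2]$ and $\nu\ge0$.

Part (a) gives $\mathsf E[h(|\epsilon'_{i,k}|)\mid\mathcal G_k]\le\mathsf Eh(\xi)$ for every nondecreasing $h\ge0$. For $q=2$, part (b) is a Blum–Gladyshev condition (see [1]). The errors of [19] satisfy Assumption 1 with $\epsilon'=0$, $\xi\equiv1$ and $q=2$, because each possible pair $(I_k,J_k)$ has probability at least $m^{-2}$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega\not\equiv0$.

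*Assumption 2:* The function $f$ is bounded below. Each $f_i$ is differentiable, and $|\nabla f_i(x)-\nabla f_i(y)|\le\omega(|x-y|)$ for all $x,y$, where $\omega$ is a modulus.

The individual $f_i$ need not be bounded below. Assumption 2 implies that, for some constant $C_0$,

$$|\nabla f_i(x)|\le C_0(1+|x|)\qquad\text{for all }x\text{ and }i. \tag{3}$$

Our central condition is

$$\int_0^1\frac{\omega(r)^2}{r}\,dr<\infty\qquad\text{and}\qquad\int_1^\infty\frac{\beta(u)^2}{u}\,du<\infty. \tag{4}$$

By monotonicity and a change of variable, for any $c>0$ these are equivalent to $\sum_k\omega(k^{-c})^2/k<\infty$ and $\sum_k\beta(k^c)^2/k<\infty$, respectively. By Minkowski's inequality, the second holds whenever $\mathsf E[\xi\sqrt{\log\xi}]<\infty$.

## III. Preliminaries

The letter $C$ denotes a finite constant that may change from line to line and does not depend on the time indices. It is deterministic in bounds on expectations, and it may depend on the sample path in pathwise bounds.

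*Lemma 1:* Let $\{\mathcal H_n\}$ be a filtration and let $X_n$ be $\mathcal H_{n+1}$-measurable.

(a) If $\mathsf E[X_n\mid\mathcal H_n]=0$ and $\sum_n\mathsf E|X_n|^r<\infty$ for some $r\in[1,2]$, then $\sum_nX_n$ converges with probability 1.

(b) Suppose that $X_n\ge0$ and $\mathsf E[X_n\mid\mathcal H_n]\le c_n$, where $c_n$ is finite and $\mathcal H_n$-measurable. Then, with probability 1, $\sum_{n\le N}X_n\le C(1+\sum_{n\le N}c_n)^{3/2}$ for all $N$.

*Proof:* Part (a) is Chow's theorem ([9], Theorem 2.17). For (b), put $A_n=1+\sum_{l\le n}c_l$. Then
$$\mathsf E\sum_nX_nA_n^{-3/2}\le\mathsf E\sum_nc_nA_n^{-3/2}\le2.$$
Hence $\sum_nX_nA_n^{-3/2}$ is finite with probability 1, and the claim follows because $A_n$ is nondecreasing. ■

For a modulus $\omega$, put $\varphi(r)=r\omega(r)$. By concavity, $\omega$ is subadditive and positive on $(0,\infty)$, and

$$\omega(\lambda r)\le\max\{1,\lambda\}\,\omega(r),\qquad\varphi(\lambda r)\le\max\{1,\lambda\}^2\varphi(r). \tag{5}$$

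In particular, $\varphi(r_1+\dots+r_j)\le j^2\sum_l\varphi(r_l)$. Adding the inequalities $a\omega(a+b)\le(a+b)\omega(a)$ and $b\omega(a+b)\le b\omega(a)+b\omega(b)$ gives

$$\varphi(a+b)\le\varphi(a)+\varphi(b)+2b\,\omega(a). \tag{6}$$

### A. Stepsizes over Blocks of Updates

Fix an integer $L$ with $(1-3/L)q>1$, which forces $L>6$. For $n\ge1$, define

$$k_n=n^L,\qquad K_n=\{k_n+1,\dots,k_{n+1}\},\qquad\tau_n=\log(k_{n+1}/k_n).$$

Then $L/(2n)\le\tau_n\le L/n$ and $\sum_{k\in K_n}1/k\le\tau_n$.

Let $\chi_{i,k}$ be the indicator of the event $i\in\{I_k,J_k\}$, and let $\gamma_i=\mathsf E\chi_{i,k}>0$. Put $w_{i,k}=1/\Gamma_k(i)$ if $\chi_{i,k}=1$ and $w_{i,k}=0$ otherwise. Let $w_k=\sum_iw_{i,k}$. These weights are $\mathcal G_k$-measurable.

*Lemma 2:* We have $\mathsf Ew_k^r\le Ck^{-r}$ for $r\in[1,2]$. With probability 1, $M:=\sup_kkw_k$ is finite, and $\sum_{k\in K_n}w_{i,k}=\tau_n+O(n^{-2})$ for every $i$.

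*Proof:* The count $N=\Gamma_{k-1}(i)$ is binomial with parameters $k-1$ and $\gamma_i$, and it is independent of $\chi_{i,k}$. Hence
$$\mathsf Ew_{i,k}^2\le2\gamma_i\,\mathsf E\frac1{(N+1)(N+2)}\le\frac2{\gamma_ik(k+1)},$$
and Jensen's inequality gives the first claim.

By the law of the iterated logarithm, $\Gamma_k(i)=\gamma_ik+O(k^{2/3})$ with probability 1. Thus $M<\infty$. Also,
$$\sum_{l\le k}w_{i,l}=\sum_{j=1}^{\Gamma_k(i)}\frac1j=\log k+c_i+O(k^{-1/3})$$
for a constant $c_i$. Since $k_n^{-1/3}\le n^{-2}$, the last claim follows. ■

### B. Vector Form and Normalization

Let $W_k$ be the orthogonal projection on $\mathbb R^{md}$ that replaces components $I_k$ and $J_k$ by their average. Let $p_k$ have components $-w_{i,k}(\nabla f_i(v_k)+\epsilon_{i,k})$. Then (2) gives

$$x_k=W_kx_{k-1}+p_k,\qquad y_k=y_{k-1}-\frac1m\sum_iw_{i,k}\big(\nabla f_i(v_k)+\epsilon_{i,k}\big). \tag{7}$$

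Because the iterates may be unbounded, we measure all quantities against the scale

$$S_k=\max_{0\le l\le k}\frac{1+\|x_l\|}{(l+1)^\theta},\qquad\theta=\frac1{8L}.$$

This sequence is adapted, nondecreasing and at least 1. Under Assumption 1 and (3),

$$|\nabla f_i(v_k)|\le C_0k^\theta S_{k-1},\qquad\mathsf E[|\epsilon''_{i,k}|^q\mid\mathcal G_k]\le(\nu k^\theta S_{k-1})^q. \tag{8}$$

### C. Consensus

Let $D_k=\|x_k-(y_k,\dots,y_k)\|$ and $z_k=D_k/S_k$.

*Lemma 3:* Let Assumption 1 and (3) hold. Then, with probability 1, $\sum_kk^{-1/2}z_{k-1}<\infty$, $z_k\to0$ and $\|p_k\|/S_{k-1}\to0$.

*Proof:* Define
$$H_k=\frac1{S_{k-1}}\sum_{i\in\{I_k,J_k\}}\big(|\nabla f_i(v_k)|+|\epsilon_{i,k}|\big).$$
Then $\|p_k\|\le w_kH_kS_{k-1}$, and $\mathsf E[H_k\mid\mathcal G_k]\le Ck^\theta$ by (8) and Assumption 1(a).

For $u\in\mathbb R^{md}$ we have $\|W_ku\|^2=\|u\|^2-\frac12|u_{I_k}-u_{J_k}|^2$. Since the graph is connected, there is $\rho<1$ such that $\mathsf E\|W_ku\|^2\le\rho^2\|u\|^2$ whenever $\sum_iu_i=0$ (see [6]). Subtracting the average in (7) gives
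$$D_k\le\|W_k(x_{k-1}-(y_{k-1},\dots,y_{k-1}))\|+\|p_k\|.$$
Divide by $S_{k-1}\le S_k$, take expectations and use Lemma 2. This gives $\mathsf Ez_k\le\rho\,\mathsf Ez_{k-1}+Ck^{\theta-1}$, and hence $\mathsf Ez_{k-1}\le Ck^{\theta-1}$. The first claim follows, and it implies $\liminf_kz_k=0$.

The same inequality gives $z_k\le z_{k-1}+MH_k/k$. Therefore

$$z_k^2-z_{k-1}^2\le2M\frac{z_{k-1}H_k}k+M^2\frac{H_k^2}{k^2}. \tag{9}$$

We have $\mathsf E\sum_kz_{k-1}H_k/k\le C\sum_kk^{2\theta-2}<\infty$. We next check that $\sum_kH_k^2/k^2<\infty$ with probability 1. The gradients contribute at most $C\sum_kk^{2\theta-2}$. For the errors,

$$\sum_k\mathsf E\Big(\frac{|\epsilon''_{i,k}|}{kS_{k-1}}\Big)^q\le C\sum_kk^{(\theta-1)q}<\infty,$$
$$\sum_k\mathsf E\min\Big\{1,\frac{|\epsilon'_{i,k}|^2}{k^2}\Big\}\le\mathsf E\sum_k\min\Big\{1,\frac{\xi^2}{k^2}\Big\}\le3\,\mathsf E\xi.$$

Both bounds imply almost sure square summability of the corresponding terms. Thus the right side of (9) is summable, so $z_k$ converges, and its limit is 0. Finally, $\|p_k\|/S_{k-1}\le MH_k/k\to0$. ■

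The proof uses only (8) and the fact that $S_k$ is adapted, nondecreasing and at least 1. If $|\nabla f_i|\le1$ and $\epsilon''=0$, it therefore also applies with $S_k\equiv1$ and $\theta=0$.

### D. Large Errors

In block $K_n$, we regard an error $\epsilon'_{i,k}$ as large when its norm exceeds $n$. For $k\in K_n$, put

$$U_k=\sum_i\min\Big\{1,\frac{|\epsilon'_{i,k}|}k\Big\}\mathbb 1_{\{|\epsilon'_{i,k}|>n\}},\qquad B_n=\tau_n\beta(n)+\sum_{k\in K_n}U_k.$$

Assumption 1(a) gives

$$\mathsf E[U_k\mid\mathcal F_{k-1}]\le\frac{m\beta(n)}k,\qquad\mathsf E[B_n\mid\mathcal F_{k_n}]\le(m+1)\tau_n\beta(n). \tag{10}$$

*Lemma 4:* Let Assumption 1 hold. Then the following hold with probability 1.

(a) For all large $n$, all $k\in K_n$ and all $i$, we have $\big|\sum_{l=k_n+1}^kw_{i,l}\epsilon_{i,l}\big|\le C(n^{-2}S_k+B_n)$.

(b) If $\omega$ is a modulus and (4) holds, then $\sum_n\varphi(B_n)<\infty$. In particular, $B_n\to0$.

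*Proof:* (a) For $k\in K_n$, let $\eta_{i,k}$ be $\epsilon'_{i,k}\mathbb 1_{\{|\epsilon'_{i,k}|\le n\}}$ minus its conditional mean given $\mathcal G_k$. Then $|\eta_{i,k}|\le2k^{1/L}$. Consider the martingale series

$$\sum_kk^{2/L}\frac{w_{i,k}\eta_{i,k}}{S_{k-1}},\qquad\sum_kk^{2/L}\frac{w_{i,k}\epsilon''_{i,k}}{S_{k-1}}.$$

By Lemma 2, the terms of the first have second moments $O(k^{6/L-2})$, and the terms of the second have $q$-th moments $O(k^{(3/L-1)q})$. Both series converge by Lemma 1(a). Hence their sums over all intervals of indices are bounded by some $C$.

Multiplying the terms by a positive monotone sequence increases such a bound by at most a factor equal to the largest multiplier (Abel's inequality). We apply this on $\{k_n+1,\dots,k\}$, first with the multipliers $l^{-2/L}$ and then with $S_{l-1}$. The result is

$$\Big|\sum_{l=k_n+1}^kw_{i,l}(\eta_{i,l}+\epsilon''_{i,l})\Big|\le Cn^{-2}S_k.$$

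Since $\epsilon'_{i,l}$ has conditional mean zero,
$$|\epsilon'_{i,l}-\eta_{i,l}|\le|\epsilon'_{i,l}|\mathbb 1_{\{|\epsilon'_{i,l}|>n\}}+\beta(n).$$
Also $\sum_l\mathsf P(|\epsilon'_{i,l}|>l)\le\mathsf E\xi$, so $|\epsilon'_{i,l}|\le l$ for all large $l$. For large $n$, it follows that $\sum_{l\in K_n}w_{i,l}|\epsilon'_{i,l}-\eta_{i,l}|\le MB_n$. This proves (a).

(b) We first show that $\sum_k\mathsf E\varphi(U_k)<\infty$. By (5) and Assumption 1(a), this sum is at most

$$m^3\,\mathsf E\sum_n\sum_{k\in K_n}\varphi(\min\{1,\xi/k\})\mathbb 1_{\{\xi>n\}}.$$

Inside the expectation, the indices $k<\xi$ contribute at most $\omega(1)\xi$. Every other contributing index satisfies $\xi\le k\le(2\xi)^L$. Group these indices according to $2^j\xi\le k<2^{j+1}\xi$, for $j\ge0$. Group $j$ has at most $2^{j+1}\xi$ members, so it contributes at most $2\xi\omega(2^{-j})$. It is empty unless $\xi>2^{j/L-2}$. The expectation is therefore at most

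$$\omega(1)\mathsf E\xi+2\sum_{j\ge0}\omega(2^{-j})\,\beta(2^{j/L-2}).$$

Both sequences in the last sum are square summable by (4), so this is finite.

Now apply (6) repeatedly to the partial sums of $\sum_{k\in K_n}U_k$. By (10) and Jensen's inequality for the concave function $\omega$,

$$\mathsf E\varphi\Big(\sum_{k\in K_n}U_k\Big)\le\sum_{k\in K_n}\mathsf E\varphi(U_k)+2m\tau_n\beta(n)\,\omega\big(m\tau_n\beta(n)\big).$$

The last term and $\varphi(\tau_n\beta(n))$ are both $O(\beta(n)\omega(1/n)/n)$. This is summable by (4) and the Cauchy–Schwarz inequality. Hence $\sum_n\mathsf E\varphi(B_n)<\infty$. ■

The next lemma supplies errors for the converse results. Their mean is zero, but along almost every path they act as a drift of order $\beta$.

*Lemma 5:* Let $\pi=1/(1+\mathsf E\xi)$. Let $\zeta_1,\zeta_2,\dots$ be i.i.d., each equal to a copy of $\xi$ with probability $\pi$ and to $-1$ otherwise. Then $\mathsf E\zeta_n=0$ and $\mathsf P(|\zeta_n|>u)\le\mathsf P(\xi>u)$ for all $u\ge0$. Moreover, $\sum_n(\zeta_n+\pi\beta(n))/n$ converges with probability 1.

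*Proof:* The first two claims follow from the choice of $\pi$ and from $\xi\ge1$. The variable $\zeta_n\mathbb 1_{\{|\zeta_n|\le n\}}$ has mean $-\pi\beta(n)$, and by the Borel–Cantelli lemma it equals $\zeta_n$ for all large $n$. Since $\sum_nn^{-2}\mathsf E[\zeta_n^2\mathbb 1_{\{|\zeta_n|\le n\}}]\le2\mathsf E|\zeta_1|$, Lemma 1(a) completes the proof. ■

### E. Motion over a Block

Put $Y_n=y_{k_n}$, $\Delta_n=Y_{n+1}-Y_n$ and $\sigma_n=S_{k_{n+1}}$. By the definition of the scale,

$$1+|Y_n|\le2n^{1/8}\sigma_n,\qquad1+|v_k|\le2n^{1/8}S_{k-1}\quad\text{for }k\in K_n. \tag{11}$$

*Lemma 6:* Let Assumption 1 and (3) hold. With probability 1, for all large $n$ and all $i$,

$$|y_k-Y_n|\le C(n^{-7/8}S_k+B_n)\qquad\text{for }k\in K_n, \tag{12}$$

$$\sum_{k\in K_n}w_{i,k}|v_k-Y_n|\le Cn^{-1}(n^{-7/8}\sigma_n+B_n), \tag{13}$$

$$\Big|\Delta_n+\frac1m\sum_i\sum_{k\in K_n}w_{i,k}\nabla f_i(v_k)\Big|\le C(n^{-2}\sigma_n+B_n). \tag{14}$$

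Furthermore, consider the event that

$$B_n\to0\qquad\text{and}\qquad\sup_n\frac{|Y_{n+1}|}{\sigma_n(\log(n+1))^{3/2}}<\infty. \tag{15}$$

Almost surely on this event, $S_k$ is bounded, $D_k\to0$, and $\max_{k\in K_n}|x_{i,k}-Y_n|\to0$ for every $i$.

*Proof:* Relation (14) follows from (7) and Lemma 4(a). So does (12), because (3) and (11) bound the gradient terms by $CM\tau_nn^{1/8}S_k$.

For (13), use $|v_k-Y_n|\le D_{k-1}+|y_{k-1}-Y_n|$. The second term is controlled by (12). For the first, Lemma 3 gives

$$\sum_{k\in K_n}w_{i,k}D_{k-1}\le M\sigma_nk_n^{-1/2}\sum_kk^{-1/2}z_{k-1}\le Cn^{-3}\sigma_n.$$

Now suppose that (15) holds. For $k\in K_{n+1}$ we have $\sigma_n\le S_k$. Thus (12), (15) and Lemma 3 give, for all large $k$,

$$1+\|x_k\|\le1+\sqrt m\,|y_k|+D_k\le CS_k(\log k)^{3/2}<(k+1)^\theta S_k.$$

The maximum defining $S_k$ is then not attained at $l=k$, so $S_k=S_{k-1}$ for all large $k$. The remaining claims follow from Lemma 3 and (12). ■

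## IV. Convergence Analysis

We begin with differentiable functions that need not be convex.

*Theorem 1:* Let Assumptions 1 and 2 and condition (4) hold. Then, with probability 1, for every $i\in V$ we have $|x_{i,k}-y_k|\to0$, the sequence $\{f(x_{i,k})\}$ converges to a finite limit that does not depend on $i$, and

$$\lim_{k\to\infty}\nabla f(x_{i,k})=0.$$

*Proof:* Replacing $\omega(r)$ by $\omega(r)+r$ preserves the hypotheses, so we may assume that $\omega(r)\ge r$. Put

$$g_n=\nabla f(Y_n),\qquad a_n=\omega(n^{-7/8}),\qquad Q_N=\sum_{n\le N}\tau_n|g_n|^2.$$

The sequence $a_n$ is bounded, $a_n\ge n^{-7/8}$, and $\sum_n\tau_na_n^2<\infty$ by (4).

*Step 1: each block is a perturbed gradient step.* By (5), $\omega(r)\le a_n(1+n^{7/8}r)$. Hence (13) gives

$$\sum_{k\in K_n}w_{i,k}|\nabla f_i(v_k)-\nabla f_i(Y_n)|\le C(\tau_na_n\sigma_n+B_n).$$

By Lemma 2, (3) and (11),

$$\Big|\sum_{k\in K_n}w_{i,k}-\tau_n\Big|\,|\nabla f_i(Y_n)|\le Cn^{-15/8}\sigma_n\le C\tau_na_n\sigma_n.$$

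Substituting these bounds into (14), we obtain, for large $n$,

$$\Big|\Delta_n+\frac{\tau_n}mg_n\Big|\le C(\tau_na_n\sigma_n+B_n). \tag{16}$$

*Step 2: descent.* Integrating $\nabla f$ along a segment shows that

$$|f(y+\Delta)-f(y)-\nabla f(y)^\top\Delta|\le m\varphi(|\Delta|). \tag{17}$$

By (16), $|\Delta_n|\le C(A_n+B_n)$, where $A_n=\tau_n(|g_n|+a_n\sigma_n)$. By (3) and (11), $A_n\le Cn^{-7/8}\sigma_n$. So (5) gives $\omega(A_n)\le Ca_n\sigma_n$, and

$$\varphi(|\Delta_n|)\le C\tau_n(|g_n|+a_n\sigma_n)a_n\sigma_n+C\varphi(B_n).$$

We insert this bound and (16) into (17), and use Young's inequality on the term $C\tau_n|g_n|a_n\sigma_n$. For large $n$,

$$f(Y_{n+1})-f(Y_n)\le-\frac{\tau_n}{2m}|g_n|^2+C\big(\tau_na_n^2\sigma_n^2+|g_n|B_n+\varphi(B_n)\big). \tag{18}$$

*Step 3: the scale is bounded.* The vector $g_n$ is $\mathcal F_{k_n}$-measurable. By (4) and the Cauchy–Schwarz inequality, $\sum_{n\le N}\tau_n\beta(n)|g_n|\le CQ_N^{1/2}$. Thus (10) and Lemma 1(b), applied to $|g_n|B_n$ and to $B_n$, give

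$$\sum_{n\le N}|g_n|B_n\le C(1+Q_N)^{3/4},\qquad\sum_{n\le N}B_n\le C(\log(N+1))^{3/2}. \tag{19}$$

Now sum (18). We use (19), Lemma 4(b), the lower bound on $f$, and the fact that $\sigma_n\ge1$ is nondecreasing. This yields $Q_N\le C\sigma_N^2+C(1+Q_N)^{3/4}$, and therefore

$$Q_N\le C\sigma_N^2. \tag{20}$$

Since $\sum_{n\le N}\tau_n=L\log(N+1)$, relations (16), (19) and (20) imply

$$|Y_{N+1}|\le C+C\sqrt{Q_N\log(N+1)}+C\sigma_N\log(N+1)+C\sum_{n\le N}B_n\le C\sigma_N(\log(N+1))^{3/2}.$$

Also $B_n\to0$ by Lemma 4(b). Hence (15) holds, and Lemma 6 shows that $\sigma_n$ is bounded and $D_k\to0$.

*Step 4: limits.* It now follows from (20) and (19) that $\sum_n\tau_n|g_n|^2<\infty$ and $\sum_n|g_n|B_n<\infty$. By (18), the positive increments of $f(Y_n)$ are summable. Since $f$ is bounded below, $f(Y_n)$ converges. Moreover, $\liminf_n|g_n|=0$ because $\sum_n\tau_n=\infty$. By (16) and the Cauchy–Schwarz inequality,

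$$\sum_n|g_n||\Delta_n|<\infty. \tag{21}$$

Suppose that $\limsup_n|g_n|>2\delta>0$. Then there are infinitely many disjoint index intervals $[n',n'')$ on which $|g_n|>\delta$, with $|g_{n'}|>2\delta$ and $|g_{n''}|\le\delta$. Choose $r>0$ with $m\omega(r)<\delta$. Each of these intervals has $|Y_{n''}-Y_{n'}|\ge r$, so it contributes at least $\delta r$ to (21). This is a contradiction, and hence $g_n\to0$.

Finally, $\max_{k\in K_n}|x_{i,k}-Y_n|\to0$ by Lemma 6. The uniform continuity of $\nabla f$ and (17) transfer both limits to $x_{i,k}$. ■

Theorem 1 of [19], whose proof uses the Lipschitz property of each $\nabla f_i$, follows by taking $\omega$ linear and $\xi\equiv1$. Even in that case, Theorem 1 above removes the bound on the gradients and replaces the lower limit by a limit.

We next show that neither part of (4) can be weakened.

*Theorem 2:* Fix a connected network with $m\ge2$, a dimension $d$, a modulus $\omega$, an integrable $\xi\ge1$, and $\delta>0$. Suppose that (4) fails. Then there are bounded functions $f_i$ with bounded gradients, errors with $\epsilon''=0$, and initial points, such that Assumptions 1 and 2 hold and, with probability at least $1-\delta$, for every $i\in V$,

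$$\{f(x_{i,k})\}\text{ does not converge}\qquad\text{and}\qquad\limsup_{k\to\infty}|\nabla f(x_{i,k})|>0.$$

If the first integral in (4) diverges, the errors can be chosen with $|\epsilon_{i,k}|\le1/k$. If the second diverges, the gradients can be chosen Lipschitz, with i.i.d. errors at one agent and no errors at the others.

*Proof:* It suffices to treat $d=1$, since the other coordinates can be left idle. We take $f_1=f$ and $f_i=0$ for $i\ge2$. All agents start at a positive integer $x^0$, to be chosen last. The function $f$ will consist of long gentle ascents separated by short steep descents, and the iterates will pass over all of them.

*Step 1: the profile.* Let $\kappa=\frac14\min\{1,\omega(1)\}$. Define

$$\alpha_k=\frac{\omega(k^{-5})}{\omega(1)}\quad\text{(Case 1)},\qquad\alpha_k=\frac{\beta(k)}{\mathsf E\xi}\quad\text{(Case 2)},$$

where Case 1 is that of a divergent first integral and Case 2 that of a divergent second integral. In either case, $\alpha_k\in(0,1]$ is nonincreasing and $\sum_k\alpha_k^2/k=\infty$. Put

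$$b_k=\frac{\kappa\gamma_1}m\sum_{l\le k}\frac{\alpha_l}l,$$

so that $b_0=0$, $b_k\le k$ and $b_k\to\infty$.

Let $\psi$ equal $\alpha_k$ on $[b_{k-1},b_k)$ and 1 on $(-\infty,0)$, and let $s(x)=\int_{x+1}^{x+2}\psi$. The function $s$ is nonincreasing and 1-Lipschitz, with values in $(0,1]$. It satisfies $s(x)\le\alpha_k$ for $x\ge b_{k-1}-1$. Also $\int_0^\infty s=\infty$, because $\int_0^\infty\psi=(\kappa\gamma_1/m)\sum_k\alpha_k^2/k$.

For $j\ge1$, define $t_j$ by $\int_0^{t_j}s=2j$. Then $t_1\ge2$ and $t_{j+1}-t_j\ge2$. Set

$$g(x)=s(|x|)-\sum_{j\ge1}2\max\big\{0,\,1-\big||x|-t_j\big|\big\}.$$

The function $g$ is 3-Lipschitz with values in $[-2,1]$. Since $\omega(r)\ge\omega(1)\min\{1,r\}$, the function $\kappa g$ has modulus $\omega$. Each subtracted triangle on the positive axis has area 2, so $\int_0^xg$ is bounded. Finally,

$$g(x)\le\alpha_k\ \text{ for }x\ge b_{k-1}-1,\qquad g(x)\le-\tfrac12\ \text{ for }|x-t_j|\le\tfrac14. \tag{22}$$

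In each case we shall construct errors and a bounded $f$ whose derivative has modulus $\omega$ and satisfies $-2\kappa\le f'\le\kappa g$. They will have the following property, with an almost surely finite $Z\ge0$ whose law does not depend on $x^0$:

$$v_l\ge b_{l-1}\text{ for all }l\le k\quad\Longrightarrow\quad my_k\ge mx^0+\kappa\sum_{l\le k}w_{1,l}\alpha_l-Z. \tag{23}$$

*Step 2: construction in Case 1.* Let $\lambda_k$ be the largest integer power of 2 not exceeding $k^{-2}$. At time $k$, each active agent computes its error-free update. It then rounds the result at random, without bias, to an adjacent point of $\lambda_k\mathbb Z$. This is (2) with errors of conditional mean zero and $|\epsilon_{i,k}|\le\Gamma_k(i)\lambda_k\le1/k$. Since $\xi\ge1$, Assumption 1 holds with $\epsilon''=0$.

The lattices $\lambda_k\mathbb Z$ are nested, so $v_k\in(\lambda_k/2)\mathbb Z$. For any $f$ with $|f'|\le1$, we also have $v_k\le x^0+2k$. Define the nonempty finite sets

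$$P_k=(\lambda_k/2)\mathbb Z\cap[b_{k-1},\,x^0+2k],$$

which have $O(k^3)$ points. Define $f$ by $f(0)=0$ and

$$f'(x)=\min\Big\{\kappa g(x),\ \inf_{k\ge1}\big[\omega(\operatorname{dist}(x,P_k))-\kappa\alpha_k\big]\Big\}.$$

Every function in this infimum has modulus $\omega$, by subadditivity. Hence so does $f'$, and clearly $-2\kappa\le f'\le\kappa g$.

To see that $f$ is bounded, let $E=\bigcup_k\{x:\operatorname{dist}(x,P_k)<k^{-5}\}$. This set has measure at most $\sum_kO(k^{-2})<\infty$. Take $x\notin E$ and any $k$. If $x\ge b_{k-1}-1$, the $k$-th bracket is at least $(\omega(1)-\kappa)\alpha_k\ge\kappa\alpha_k\ge\kappa g(x)$, by (22). Otherwise $\operatorname{dist}(x,P_k)\ge1$, and the bracket is at least $\omega(1)-\kappa\ge\kappa g(x)$. Thus $f'=\kappa g$ outside $E$, and $f$ is bounded.

If $v_l\ge b_{l-1}$, then $v_l\in P_l$, and so $f'(v_l)\le-\kappa\alpha_l$. All the roundings together change $my_k$ by at most $2\sum_l\lambda_l\le4$. Hence (7) gives (23) with $Z=4$.

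*Step 3: construction in Case 2.* Let $f(x)=\kappa\int_0^xg$. At its $n$-th update, agent 1 has the error $\zeta_n$ of Lemma 5, where the sequence $\{\zeta_n\}$ is independent of the pairs $(I_k,J_k)$. The other agents have no errors. Then Assumption 1 holds with $\epsilon''=0$.

Let $Z=\sup_N|\sum_{n\le N}(\zeta_n+\pi\beta(n))/n|$. Since $\Gamma_l(1)\le l$ and $\pi\mathsf E\xi\ge\frac12\ge2\kappa$,

$$-\sum_{l\le k}w_{1,l}\epsilon_{1,l}\ge\sum_{l\le k}w_{1,l}\,\pi\beta(\Gamma_l(1))-Z\ge2\kappa\sum_{l\le k}w_{1,l}\alpha_l-Z.$$

If $v_l\ge b_{l-1}$, then $f'(v_l)\le\kappa\alpha_l$ by (22). Again (7) gives (23).

*Step 4: escape.* By Lemma 1(a), the variable
$$Z'=\sup_k\Big|\sum_{l\le k}\frac{(\chi_{1,l}-\gamma_1)\alpha_l}l\Big|$$
is finite with probability 1. Since $w_{1,l}\ge\chi_{1,l}/l$, the conclusion of (23) implies

$$y_k\ge x^0+b_k-Z-Z'. \tag{24}$$

We now apply the proof of Lemma 3 with $S_k\equiv1$, $\theta=0$ and $D_0=0$. It gives $D_k\to0$ and $p_k\to0$ with probability 1, and (9) gives

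$$\sup_kD_k^2\le2M\sum_k\frac{D_{k-1}H_k}k+M^2\sum_k\frac{H_k^2}{k^2}.$$

The law of $M$ does not depend on $x^0$. The expectation of the first sum is bounded by a constant depending only on the network and $\mathsf E\xi$. In Case 1, $H_k\le4$. In Case 2, $H_k\le1+|\epsilon_{1,k}|$, and the errors do not depend on $x^0$. So in both cases the second sum is dominated by a finite random variable whose law does not depend on $x^0$.

Consequently, there is a number $R$ such that, for every choice of $x^0$,

$$\mathsf P\Big(Z+Z'+\sup_kD_k\le R\Big)\ge1-\delta.$$

Choose $x^0\ge R$ and work on this event. We have $v_1=x^0\ge b_0$. If $v_l\ge b_{l-1}$ for all $l\le k$, then (24) gives $v_{k+1}\ge y_k-D_k\ge b_k$. By induction, (24) holds for all $k$, and so $y_k\to\infty$.

Since $D_k\to0$ and $p_k\to0$, each sequence $\{x_{i,k}\}$ tends to $+\infty$ with increments that tend to zero. For all large $j$, it therefore visits both $[t_j-\frac14,t_j-\frac18]$ and $[t_j+\frac18,t_j+\frac14]$. By (22), $f'\le-\kappa/2$ on $[t_j-\frac14,t_j+\frac14]$. Hence $|f'|\ge\kappa/2$ at both visits, and the two values of $f$ differ by at least $\kappa/8$. ■

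We now turn to convex functions, which need not be differentiable.

*Theorem 3:* Let Assumption 1 hold. Let each $f_i$ be convex, with all its subgradients satisfying (3), and let the set $X^*$ of minimizers of $f$ be nonempty. If $\mathsf E[\xi\log\xi]<\infty$, then with probability 1 the sequences $\{x_{i,k}\}$, $i\in V$, converge to a common point of $X^*$.

Conversely, if $\mathsf E[\xi\log\xi]=\infty$, then on every connected network there is a problem satisfying the other hypotheses for which $|y_k|\to\infty$ with probability 1.

*Proof:* We have $\sum_n\beta(n)/n=\mathsf E[\xi\sum_{n<\xi}1/n]$, which is finite exactly when $\mathsf E[\xi\log\xi]$ is finite. In that case, (10) gives $\sum_nB_n<\infty$ with probability 1.

Fix a sample path on which this holds together with the conclusions of Lemmas 2 and 6. Take any $x^*\in X^*$ and put $R_n=|Y_n-x^*|$. The constants below may depend on $x^*$. For $k\in K_n$, the subgradient inequalities at $v_k$ and $Y_n$, together with (3) and (11), give

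$$\nabla f_i(v_k)^\top(Y_n-x^*)\ge f_i(Y_n)-f_i(x^*)-Cn^{1/8}\sigma_n|v_k-Y_n|.$$

Also $|f_i(Y_n)-f_i(x^*)|\le Cn^{1/4}\sigma_n^2$. We multiply the displayed inequality by $w_{i,k}$, sum, and use Lemma 2 and (13). For large $n$,

$$\sum_i\sum_{k\in K_n}w_{i,k}\nabla f_i(v_k)^\top(Y_n-x^*)\ge\tau_n\big(f(Y_n)-f(x^*)\big)-C\sigma_n^2(n^{-7/4}+B_n).$$

Now expand $R_{n+1}^2=R_n^2+2\Delta_n^\top(Y_n-x^*)+|\Delta_n|^2$. We use (14) in the middle term and (12) in the last. Since $R_n\le Cn^{1/8}\sigma_n$, $2R_n\le1+R_n^2$, and $B_n$ is bounded, we obtain

$$R_{n+1}^2\le(1+CB_n)R_n^2-\frac{2\tau_n}m\big(f(Y_n)-f(x^*)\big)+C\sigma_n^2(n^{-7/4}+B_n). \tag{25}$$

Dropping the nonpositive term and iterating gives $R_{n+1}\le C\sigma_n$. Thus (15) holds, and $\sigma_n$ is bounded by Lemma 6. Then $R_n$ is bounded, and (25) shows that $R_n$ converges and that $\sum_n\tau_n(f(Y_n)-f(x^*))<\infty$.

Since $\sum_n\tau_n=\infty$ and $f$ is continuous, a subsequence of $\{Y_n\}$ converges to a point of $X^*$. Taking this point as $x^*$ gives $R_n\to0$. By Lemma 6, $x_{i,k}\to x^*$ for every $i$.

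For the converse, take $f_i\equiv0$ and zero initial points, and give agent 1 the errors of Lemma 5 along one coordinate. In that coordinate, $my_k=-\sum_{n\le\Gamma_k(1)}\zeta_n/n$. This tends to $+\infty$ by Lemma 5, because $\sum_n\beta(n)/n=\infty$. ■

## V. Discussion

Theorems 1 and 2 together show that, for a given network, $\omega$ and $\xi$, the conclusion of Theorem 1 holds for all problems satisfying Assumptions 1 and 2 if and only if (4) holds. For example, let $\omega(r)$ be of order $(\log(1/r))^{-a}$ near zero, and let $\mathsf P(\xi>u)$ be of order $u^{-1}(\log u)^{-1-b}$ at infinity, with $a,b>0$. Then stationarity is guaranteed exactly when $a>1/2$ and $b>1/2$. In the convex class of Theorem 3, convergence of the iterates is guaranteed exactly when $b>1$.

The converse results concern classes of problems, and a particular problem may converge when (4) fails. The examples in Theorem 2 have unbounded iterates, and the first of them uses rounding errors that depend on the current state. We have not determined the exact conditions when the iterates are assumed bounded, or when the errors are additive with a fixed nondegenerate law. The analysis is also specific to the stepsize $1/\Gamma_k(i)$, whose sums over a block are asymptotically the same for all agents.
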